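# Stable fixed points of random combinatorial threshold-linear networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A combinatorial threshold-linear network (CTLN) is a firing-rate model specified by a directed graph, and its stable fixed points model stored memories. These were conjectured to be supported only on target-free cliques. Specially designed counterexamples were recently found, leaving open whether the conjecture describes a typical network. We prove that it fails for almost every directed graph, at every fixed legal choice of parameters. If the edges between $n$ neurons are drawn independently with a fixed probability $p\in(0,1)$, then with high probability there are at least $n^{1-o(1)}$ stable fixed points whose supports are neither cliques nor core motifs. For $n$ outside a set of density zero, cliques account for a vanishing fraction of all stable fixed points.

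We then let each pair be bidirectionally connected with a fixed probability $r$, and find a phase transition at the chance value $r=p^2$. For $p^2<r<p$ there are, with high probability, $n^{\Theta(\log n)}$ stable fixed points, almost none supported on cliques. If $p\le 1/2$, there are with high probability at most $n^{O(\log\log n)}$ when $r=p^2$, and none when $r<p^2$. We also disprove the conjecture of Curto, Geneson and Morrison that cliques are the only stable motifs of uniform in-degree.

**Contents**

1. Introduction
2. Preliminaries
3. Uniform in-degree motifs and proof of Theorem 1.4
4. Independent edges and proof of Theorem 1.2
5. Upper bounds and proof of Theorem 1.3(a,b)
6. Excess reciprocity and proof of Theorem 1.3(c)

## 1. Introduction

In an attractor model of memory, a pattern is stored when it is a stable fixed point of the network dynamics. One would like to tell from the wiring diagram how many patterns a network stores and what they look like. For combinatorial threshold-linear networks, the target-free clique conjecture proposed a complete answer. It is now known to have exceptions, but these are finely engineered graphs. Large circuits, on the other hand, are usually described by statistics such as the frequency of connections and of reciprocal connections.

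In this work we study the stable fixed points of a graph drawn at random with these two statistics prescribed. We first recall the model and what is known about it.

### 1.1. The CTLN model and its stable fixed points

Let $G$ be a simple directed graph on $[n]=\{1,\dots,n\}$. Its CTLN is the system

$$\frac{dx_i}{dt}=-x_i+\Big[\sum_{j=1}^nW_{ij}x_j+\theta\Big]_+,\qquad 
W_{ij}=\begin{cases}0& i=j,\\ -1+\varepsilon& j\to i,\\ -1-\delta& j\not\to i,\ j\ne i,\end{cases}$$

where $[u]_+=\max\{u,0\}$. The parameters are *legal* if $\theta,\delta>0$ and $0<\varepsilon<\delta/(\delta+1)$. The *support* of a fixed point is its set of active neurons.

For nonempty $\sigma\subseteq[n]$, let $W_\sigma$ be the corresponding principal submatrix. Following [3], we call $\sigma$ a *stable motif* if all eigenvalues of $I-W_\sigma$ have positive real part and $x_\sigma=\theta(I-W_\sigma)^{-1}\mathbf 1$ is positive. We call it a *stable support* if it also *survives*, meaning that $x_\sigma$ extended by zeros is a fixed point of the whole network.

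In a nondegenerate network, the stable supports are exactly the supports of the stable fixed points [3]. We count stable supports throughout, so no nondegeneracy assumption is needed. At the fixed points we construct, every silent neuron receives strictly negative input, so these points are exponentially stable in any case.

A *clique* is a set of nodes joined pairwise in both directions. It is *target-free* if no outside node receives an edge from all of its members. Target-free cliques are always stable supports [3, 13].

**Conjecture 1.1** ([13, 3]). *Every stable support is a target-free clique.*

A set $\sigma$ is a *core motif* if it is the only fixed point support of the subnetwork on $\sigma$. It has *uniform in-degree* if all nodes have the same in-degree in the induced graph $G|_\sigma$. Cliques have both properties.

### 1.2. Earlier work: special cases, counterexamples, and random cliques

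Conjecture 1.1 holds for symmetric graphs [4] and oriented graphs [13]. Curto, Geneson and Morrison [3] proved it for supports of size at most four, for several families of sparse and dense supports, and for inhibition that is strong relative to $n$. They also conjectured that a stable motif of uniform in-degree must be a clique [3, Section 2.2]. As a weaker form of Conjecture 1.1, they suggested that stable supports might always be core motifs [3, Section 1.7].

Geneson [8] disproved Conjecture 1.1 with a six-neuron graph, at $\delta=29\varepsilon/25$ and small $\varepsilon$. Liu [10, 11] built counterexamples for every legal value of the ratio $\delta(1-\varepsilon)/\varepsilon$, again with $\varepsilon$ small. These results do not decide what happens in a random graph. Such a graph contains many induced copies of any fixed counterexample, but with high probability every copy has a target and fails to survive.

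Target-free cliques themselves have been studied in random graphs under other names. They are the *kernels* of the complementary directed graph, with its edges suitably oriented, and almost every directed graph has a kernel [5, 15]. Fried, Kessler and Shnerb [6, 7] studied their expected number in a model of competing species, and observed that the case of independent edges is governed by an exact cancellation. The effect of reciprocity on stable equilibria has also been studied for Lotka–Volterra systems with continuous random couplings, using methods of statistical physics [12]. Our results concern all stable supports of a CTLN, whether or not they are cliques.

### 1.3. Summary of main results

Fix legal parameters, a number $p\in(0,1)$, and a number $r$ with $\max\{0,2p-1\}\le r\le p$. We draw $G$ so that distinct unordered pairs of nodes are independent, and

$$\Pr(i\to j)=p,\qquad \Pr(i\to j\text{ and }j\to i)=r .$$

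When $r=p^2$, all edges are independent. In particular, $p=1/2$ and $r=1/4$ give the uniform distribution on directed graphs.

Let $S$ be the number of stable supports and $T$ the number of target-free cliques. An event holds *with high probability* (w.h.p.) if its probability tends to $1$ as $n\to\infty$. The positive constants $c,C$ and all implied constants may depend on $\varepsilon,\delta,p,r$.

Our first result shows that Conjecture 1.1 and its core motif version both fail for almost every graph.

**Theorem 1.2.** *Let $r=p^2$. Then w.h.p. there are at least*

$$n\exp\big(-C(\log n)^{2/3}\log\log n\big)=n^{1-o(1)}$$

*stable supports that are neither cliques nor core motifs. Moreover, there is a set $\mathcal N\subset\mathbb N$ of density zero, depending only on $p$, such that $T/S\to0$ in probability as $n\to\infty$ outside $\mathcal N$.*

The second result places independent edges at a phase transition.

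**Theorem 1.3.** *The following hold w.h.p.*

*(a) If $r<p^2$ and $p<\delta/(\varepsilon+\delta)$, then $S=0$.*

*(b) If $r=p^2$ and $p<\delta/(\varepsilon+\delta)$, then $n^{1-o(1)}\le S\le n^{C\log\log n}$.*

*(c) If $p^2<r<p$, then $n^{c\log n}\le S\le n^{C\log n}$ and $T\le n^{-c\log n}S$.*

Legal parameters have $\delta>\varepsilon$, so the restriction on $p$ in (a) and (b) always allows $p\le1/2$. At the standard parameters $\varepsilon=0.25$, $\delta=0.5$, it reads $p<2/3$. Under this restriction, we can say exactly when Conjecture 1.1 holds w.h.p. It holds for $r<p^2$, where there are no stable supports, and for $r=p$, where $G$ is symmetric. It fails for all other $r$.

The constructions behind both theorems begin with a counterexample to the uniform in-degree conjecture.

**Theorem 1.4.** *For every legal choice of parameters and every sufficiently large integer $D$, there is a stable motif $\sigma$ of uniform in-degree $|\sigma|-1-D$.*

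### 1.4. Discussion

Reciprocal connections in cortex occur more often than chance predicts [14]. Theorem 1.3 gives the chance level a dynamical meaning in the CTLN model. For $p\le 1/2$, any fixed deficit of reciprocity removes all stable fixed points, while any fixed excess produces superpolynomially many. The results are asymptotic, and our building blocks are large, so they make no prediction for networks of the sizes usually simulated.

The case of independent edges is delicate. The motifs we use there have about $\log_{1/p}n$ nodes, and their expected number is only polynomial in $n$. Losing a constant factor per node would therefore cost a power of $n$. To avoid this, we design motifs in which nearly every connection pattern that would activate an outside neuron is also an allowed pattern for a typical neuron inside.

We do not determine the exact growth rate at the transition, and our upper bounds for $r\le p^2$ do not cover very dense graphs.

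**Question.** Is $S=n^{1+o(1)}$ w.h.p. when $r=p^2$? Do parts (a) and (b) of Theorem 1.3 hold for every $p\in(0,1)$?

Section 2 restates stability and survival in terms of missing edges. Section 3 constructs the uniform in-degree motifs. Section 4 assembles them into larger motifs and proves Theorem 1.2. Sections 5 and 6 prove Theorem 1.3.

## 2. Preliminaries

### 2.1. Nonedge matrices, weights, and survival

A *nonedge matrix* is a square $0/1$ matrix with zero diagonal. The nonedge matrix $B$ of $G$ has $B_{ij}=1$ exactly when $i\ne j$ and $j\not\to i$. With $J=\mathbf 1\mathbf 1^T$, we have

$$I-W=(\varepsilon+\delta)(aI+B+\beta J),\qquad a=\frac{\varepsilon}{\varepsilon+\delta}\in\Big(0,\frac12\Big),\qquad \beta=\frac{1-\varepsilon}{\varepsilon+\delta}>0 .$$

The following reformulation is essentially in [8, Section 2].

**Lemma 2.1.** *A set $\sigma$ is a stable motif if and only if*

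*(i) every eigenvalue of $B_\sigma+\beta J$ has real part greater than $-a$, and*

*(ii) the system $(aI+B_\sigma)y=\mathbf 1$ has a positive solution.*

*This positive solution is then unique. The motif survives if and only if $\sum_{j\in\sigma}B_{vj}y_j\ge1$ for every $v\notin\sigma$. Strict inequality means that $v$ receives negative input.*

*Proof.* Condition (i) is the eigenvalue condition on $I-W_\sigma$. Assume it holds, and put $x=\theta(I-W_\sigma)^{-1}\mathbf 1$. Then $(aI+B_\sigma)x=t\mathbf 1$, where $t=\theta/(\varepsilon+\delta)-\beta\mathbf 1^Tx$. If $x>0$, then $t>0$ and $y=x/t$ satisfies (ii). Conversely, any $y$ as in (ii) gives

$$x=\frac{\theta\, y}{(\varepsilon+\delta)(1+\beta\mathbf 1^Ty)}>0,$$

and hence $y=x/t$. Finally, the input to $v\notin\sigma$ equals $(\varepsilon+\delta)\,t\,\big(1-\sum_{j\in\sigma}B_{vj}y_j\big)$. ∎

We call the $y_j$ the *weights* of the motif, and write $y(U)=\sum_{j\in U}y_j$. We identify a $0/1$ vector with the set of positions of its ones.

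We will also use a standard fact, seen by passing to a basis whose first vector is $\mathbf 1$.

**Lemma 2.2.** *If $R\mathbf 1=D\mathbf 1$, then the spectrum of $R+\mathbf 1u^T$ is that of $R$, with one copy of $D$ replaced by $D+u^T\mathbf 1$.*

### 2.2. Tools for counting motifs

Throughout, set

$$q=1-p,\qquad \rho=q/p,\qquad L=\log(1/p),\qquad \ell=\lceil(\log n)/L\rceil .$$

The pair $(B_{ij},B_{ji})$ equals $(0,0)$, $(1,0)$, $(0,1)$, $(1,1)$ with probabilities $r$, $p-r$, $p-r$, $1-2p+r$. Each entry has mean $q$, and the two entries have covariance $r-p^2$.

Fix $\sigma$ of size $k$. The outside rows $(B_{vj})_{j\in\sigma}$, for $v\notin\sigma$, are independent of each other and of $B_\sigma$. Each is distributed as a vector $\xi$ of $k$ independent Bernoulli$(q)$ variables, so that

$$\Pr(\xi=U)=p^k\rho^{|U|}.$$

Our lower bounds use the second moment method, as in the classical theory of random cliques [1]. We identify each $k$-set with $[k]$ in increasing order.

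Suppose $p^2\le r<p$, and put $\gamma=\min\{p-r,\,1-2p+r\}>0$. If $|\tau|=j$ and $H$ is a $j\times j$ nonedge matrix with at most $d$ ones per row, then

$$\Pr(B_\tau=H)\ge r^{j^2/2}\gamma^{dj}.\tag{1}$$

**Lemma 2.3.** *Assume $p^2\le r<p$. Let $\mathcal H$ be a nonempty family of $k\times k$ nonedge matrices with at most $d$ ones per row, and let $\alpha=\Pr(B_\sigma\in\mathcal H)$. For $0\le j\le k$,*

$$\sum_{|\sigma\cap\sigma'|=j}\Pr(B_\sigma,B_{\sigma'}\in\mathcal H)\le\binom nk^2\alpha^2\left(\frac{k^2\gamma^{-d}r^{-j/2}}{n}\right)^j,$$

*where the sum is over ordered pairs of $k$-sets.*

*Proof.* The fraction of pairs with overlap $j$ is at most $\binom kj(k/n)^j\le(k^2/n)^j$. Let $\tau=\sigma\cap\sigma'$. Given $B_\tau=H$, the two events are independent, and the second has probability at most $\alpha/\Pr(B_\tau=H)$. Every $H$ compatible with the first event satisfies (1). ∎

## 3. Uniform in-degree motifs and proof of Theorem 1.4

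**Definition 3.1.** A *seed of degree* $D\ge1$ is a nonedge matrix whose row sums all equal $D$ and whose eigenvalues all have real part greater than $-a$.

By Lemmas 2.1 and 2.2, a seed of degree $D$ is the nonedge matrix of a stable motif, with all weights equal to $1/(D+a)$.

We construct seeds by prescribing their nonzero eigenvalues. The idea of encoding a spectrum in a polynomial $1-\sum c_jt^j$ with $c_j\ge0$ comes from symbolic dynamics; compare [2, 9]. Liu's examples [10] also use roots near the imaginary axis and cycles through a common hub.

**Lemma 3.2.** *There is a polynomial $\varphi(z)=z^\nu+z^{\nu-1}+\cdots$, all of whose $\nu+1$ coefficients are positive integers, such that every root satisfies $|\operatorname{Re}z|<a$.*

*Proof.* Define $\varphi_0=1$, $\varphi_1=z+1$, and $\varphi_{\nu+1}=z\varphi_\nu+\varphi_{\nu-1}$. By induction, the coefficients have the required form for every $\nu\ge1$.

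Any $z\in\mathbb C$ can be written as $z=w-1/w$ with $0<|w|\le1$. We have

$$(1+w^2)\varphi_\nu(z)=(1+w)w^{\nu+1}+(1-w)(-w)^{-\nu},$$

since both sides obey the recurrence and they agree for $\nu=0,1$. At a root of $\varphi_\nu$, therefore,

$$1-|w|\le|1-w|=|1+w|\,|w|^{2\nu+1}\le2|w|^{2\nu+1}.$$

Thus $|w|\to1$ as $\nu\to\infty$, uniformly over the roots. Since $|\operatorname{Re}z|\le|w|^{-2}-1$, any large $\nu$ works. ∎

**Proposition 3.3.** *For every sufficiently large $D$, there is a seed of degree $D$ whose graph contains a target-free clique.*

*Proof.* Take $\varphi$ from Lemma 3.2, and let $\psi(t)=t^\nu\varphi(1/t)=1+t+\cdots$. Write $\psi(t)^D=\sum_jg_jt^j$, so that $g_0=1$ and $g_1=D$. For $j\ge1$ put $c_j=Dg_{j-1}-g_j$. Then $c_1=0$ and

$$1-\sum_{j\ge1}c_jt^j=(1-Dt)\psi(t)^D.\tag{2}$$

We first check that, for large $D$, all $c_j\ge0$ and $c_2\ge D$. Choose $K$ such that $\psi'\le K\psi$ coefficientwise. Differentiating $\psi^D$ gives $jg_j\le KDg_{j-1}$, so $c_j\ge0$ for $j\ge K$. For each fixed $j\ge1$ we have $g_j=D^j/j!+O(D^{j-1})$. Hence $c_j=(j-1)D^j/j!+O(D^{j-1})$ for fixed $j\ge2$, which settles the remaining cases.

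These inequalities allow us to build a rooted tree with $g_j$ nodes at depth $j$, in which every node has at most $D$ children and some node $v_*$ at depth $1$ has none. Replace the root by $D$ copies, and define a nonedge matrix $R$ on the resulting nodes as follows.

- The row of each root copy has ones at the $D$ nodes of depth $1$.
- The row of any other node has ones at its children, and at as many root copies as are needed to bring the row sum to $D$.

For $j\ge2$, the rows at depth $j-1$ contain a total of $c_j$ ones in the root columns.

Suppose $Ru=\lambda u$ with $\lambda\ne0$ and $u\ne0$. The root copies have identical rows, so $u$ takes a common value on them. If this value were zero, working upward from the deepest level would give $u=0$. We may therefore take it to be $1$.

Put $s_0=1$, and for $j\ge1$ let $s_j$ be the sum of $u$ over the nodes at depth $j$. Summing the eigenvector equations by level gives $\lambda s_{j-1}=s_j+c_j$ for all $j\ge1$. Since $s_j=0$ for large $j$, we obtain $1=\sum_jc_j\lambda^{-j}$. By (2), either $\lambda=D$ or $\varphi(\lambda)=0$. Thus $R$ is a seed.

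Finally, a set $\tau$ is a target-free clique exactly when, for every node $i$,

$$i\in\tau\iff\text{row $i$ has no ones in the columns of }\tau.\tag{3}$$

Exclude the root copies from $\tau$, and decide all other nodes by (3), starting from the deepest level. Then $v_*\in\tau$, so (3) also holds at the root copies. ∎

**Proof of Theorem 1.4.** Take the seed of degree $D$ from Proposition 3.3. Its graph is a stable motif in which each node receives an edge from all but $D$ of the other nodes. ∎

In Section 6 we need seeds whose size is proportional to their degree.

**Lemma 3.4.** *If there is a seed of degree $D$ and size $h$, then for each $N\ge1$ there is a seed of degree $ND$ and size $Nh$.*

*Proof.* Let $R$ be the given seed, and let $u^T$ be one of its rows. Then

$$R_N=I_N\otimes R+(J_N-I_N)\otimes\mathbf 1u^T$$

is a nonedge matrix with row sums $ND$. Diagonalizing $J_N-I_N$ shows that each eigenvalue of $R_N$ is an eigenvalue of $R-\mathbf 1u^T$ or of $R+(N-1)\mathbf 1u^T$. By Lemma 2.2, it is $0$, $ND$, or an eigenvalue of $R$. ∎

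## 4. Independent edges and proof of Theorem 1.2

### 4.1. Three-layer motifs

For a large even integer $b$, set

$$D_\pm=2b^2\pm b,\qquad d=2b^2-1,$$

$$y_\pm=\frac1{D_\pm+a},\qquad y_{\rm rel}=\frac{y_-+y_+}2,\qquad g=1-dy_{\rm rel},\qquad y_{\rm bulk}=\frac ga .$$

As $b\to\infty$, we have $y_+/y_{\rm rel}\to1$ and

$$\frac g{y_{\rm rel}}=1+a-\frac{b^2}{2b^2+a}\longrightarrow a+\frac12 .$$

Since $a<1/2$, this limit lies strictly between $2a$ and $1$. Fix $b$ so large that Proposition 3.3 provides seeds $R_\pm$ of degrees $D_\pm$, and

$$0<g<y_+<y_{\rm rel}<y_-,\qquad y_{\rm bulk}>2y_{\rm rel}.\tag{4}$$

Let $h$ be the total size of the two seeds. The numbers $b,d,h$ are constants for the rest of this section.

For $m\ge d$ and $k>h+m$, a *three-layer matrix* is a $k\times k$ nonedge matrix of the following form.

- The first $h$ nodes are *seed nodes*. Their rows are those of the block diagonal matrix $R_-\oplus R_+$, padded with zeros.
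- The next $m$ nodes are *relay nodes*. They all have the same fixed row, with $D_-/2$ ones in the columns of $R_-$, $D_+/2$ ones in the columns of $R_+$, and no others.
- The remaining nodes are *bulk nodes*. Each of their rows is an arbitrary $d$-subset of the relay nodes.

**Lemma 4.1.** *Every three-layer matrix $H$ defines a stable motif that is neither a clique nor a core motif. Its weights are $y_\pm$ on the two seeds, $y_{\rm rel}$ on the relay nodes, and $y_{\rm bulk}$ on the bulk nodes.*

*Proof.* The matrix $H$ is block triangular, with diagonal blocks $R_-,R_+,0,0$. So $sI+H$ is invertible whenever $\operatorname{Re}s\ge a$. By substitution, the entries of $(sI+H)^{-1}\mathbf 1$ on the four blocks are

$$u_\pm=\frac1{s+D_\pm},\qquad u_{\rm rel}=\frac{u_-+u_+}2,\qquad 
u_{\rm bulk}=\frac{1-du_{\rm rel}}s=\frac{c_*}s+\frac{d\,u_-}{2D_-}+\frac{d\,u_+}{2D_+},$$

where

$$c_*=1-\frac d{2D_-}-\frac d{2D_+}=1-\frac{2b^2-1}{2b^2-1/2}>0 .$$

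All these entries have positive real part. Consequently,

$$\det(sI+H+\beta J)=\det(sI+H)\,\big(1+\beta\,\mathbf 1^T(sI+H)^{-1}\mathbf 1\big)\ne0\qquad(\operatorname{Re}s\ge a).$$

This is condition (i) of Lemma 2.1. Setting $s=a$ gives condition (ii) with the stated weights.

The motif is not a clique because $H\ne0$. Take a target-free clique in each seed, and extend their union by rule (3), first to the relay nodes and then to the bulk nodes. The result is a target-free clique of the motif. It supports a second fixed point of the subnetwork, so the motif is not a core motif. ∎

For given $k$ and $m$, all three-layer matrices have the same weight vector $y$. Let

$$\mathcal F=\{U\subseteq[k]:y(U)\le1\},\qquad \pi=\Pr(\xi\in\mathcal F),\qquad w=\binom md\rho^d .$$

An outside neuron receives negative input unless its row lies in $\mathcal F$. The allowed bulk rows have total probability $p^kw$. The next lemma shows that they carry almost all of the probability of $\mathcal F$ when $m^2$ is much larger than $k$.

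**Lemma 4.2.** *If $k\le m^2$, then $\pi=p^kw\,\big(1+O(k/m^2)\big)$.*

*Proof.* Every $d$-subset of the relay nodes has weight $1-g$, and so lies in $\mathcal F$. Now let $U\in\mathcal F$ contain $i$ relay nodes and $j$ bulk nodes. By (4),

$$(i+2j)y_{\rm rel}\le y(U)\le1=dy_{\rm rel}+g<(d+1)y_{\rm rel},$$

so $i+2j\le d$. If $i=d$, then $U$ contains no other node, since every weight exceeds $g$. The remaining members of $\mathcal F$ number at most

$$2^h\sum_{i+2j\le d,\ i<d}m^ik^j=O(m^d\cdot k/m^2).$$

Each has at most $d+h$ elements, and hence probability $O(p^k)$. ∎

### 4.2. Counting surviving copies

**Proposition 4.3.** *If $r=p^2$, then w.h.p. at least $n\exp(-C\ell^{2/3}\log\ell)$ stable supports have a three-layer nonedge matrix.*

*Proof.* We tune $k$ and $m$ so that $n\pi$ is close to $k$. Put

$$k=\left\lceil\frac{\log n+(2d/3-1)\log\ell}{L}\right\rceil .$$

Then $k=\ell+O(\log\ell)$ and $np^k=\Theta(k^{1-2d/3})$. In particular, $n\le p^{-k}\le nk^{O(1)}$.

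Let $m$ be the largest integer with $np^k\binom md\rho^d\le k$. Then $m=\Theta(k^{2/3})$. Since $\binom{m+1}d/\binom md=1+O(1/m)$, maximality of $m$ and Lemma 4.2 give

$$np^kw=k\big(1+O(1/m)\big),\qquad n\pi=k+O(k^{2/3}).\tag{5}$$

Let $\mathcal H$ consist of the three-layer matrices with at most $m$ ones in each relay column. If the bulk rows are chosen uniformly at random, this restriction fails with probability at most

$$m\binom km\Big(\frac dm\Big)^m\le m\Big(\frac{ekd}{m^2}\Big)^m=o(1).$$

Hence $|\mathcal H|\ge\frac12\binom md^{k-m-h}$ for large $n$. Every matrix in $\mathcal H$ has at most $D_+$ ones per row and at most $m+h$ per column.

Call a $k$-set $\sigma$ *good* if $B_\sigma\in\mathcal H$ and none of its outside rows lies in $\mathcal F$. Good sets are stable supports, by Lemmas 2.1 and 4.1. Let $X$ be their number.

**First moment.** Each matrix in $\mathcal H$ has $d(k-m-h)+O(m)$ ones. Therefore

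$$\alpha=\Pr(B_\sigma\in\mathcal H)\ge p^{k(k-1)}w^{k-m-h}e^{-O(m)}\ge p^{-k}(p^kw)^ke^{-O(m\log k)} .$$

We have $\binom nk=(1+o(1))n^k/k!$ and $(1-\pi)^{n-k}=e^{-n\pi+o(1)}$. By (5) and Stirling's formula,

$$\mathbb EX=\binom nk\alpha(1-\pi)^{n-k}\ge p^{-k}\,\frac{k^ke^{-k}}{k!}\,e^{-O(k^{2/3}\log k)}\ge n\,e^{-O(k^{2/3}\log k)}.\tag{6}$$

For the second moment, we split the pairs $\sigma,\sigma'$ according to $j=|\sigma\cap\sigma'|$. Since $\pi\le p^kk^{O(1)}$ and $1/n\le p^kk^{O(1)}$, we can fix a constant $K$ such that, for large $n$,

$$p^{-j}\pi\le k^{-2}\quad\text{and}\quad \frac{k^2\gamma^{-D_+}p^{-j}}n\le k^{-2}\qquad\text{whenever }j\le k-K\log k.\tag{7}$$

**Pairs with $j\le k-K\log k$.** For $v\notin\sigma\cup\sigma'$, let $\pi'$ be the probability that its rows on $\sigma$ and on $\sigma'$ both lie in $\mathcal F$.

The family $\mathcal F$ is closed under taking subsets. So the second event forces the ones of row $v$ in $\sigma'\setminus\sigma$ to form a member of $\mathcal F$, under the identification of $\sigma'$ with $[k]$. This weaker event is independent of the row on $\sigma$, and has probability at most

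$$\sum_{U\in\mathcal F}p^{k-j}\rho^{|U|}=p^{-j}\pi.$$

Thus $\pi'\le\pi k^{-2}$, and $n\pi'=o(1)$. The probability that no node outside $\sigma\cup\sigma'$ spoils either set is at most

$$(1-2\pi+\pi')^{n-2k}\le e^{-2n\pi+o(1)}=(1+o(1))(1-\pi)^{2(n-k)} .$$

This event is independent of $B_{\sigma\cup\sigma'}$. By Lemma 2.3 and (7), these pairs contribute at most

$$(1+o(1))(\mathbb EX)^2\sum_{j\ge0}k^{-2j}=(1+o(1))(\mathbb EX)^2$$

to $\mathbb EX^2$.

**Pairs with $k-K\log k<j<k$.** Condition on $\sigma$ being good. The vectors $(B_{vi},B_{iv})_{i\in\sigma}$, for $v\notin\sigma$, remain independent. Each has been conditioned only on an event of probability $1-\pi\ge1/2$.

If $\sigma'$ is also good, then each $v\in\sigma'\setminus\sigma$ has at most $D_++m+h\le2m$ ones among the $2j$ entries linking it to $\sigma\cap\sigma'$. For a given $v$, the conditional probability of this is at most

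$$2p^{2j}\sum_{i\le2m}(2k\rho)^i=n^{-2+o(1)} .$$

There are at most $(kn)^{k-j}$ choices of $\sigma'$ with overlap $j$. So the conditional expected number of good sets $\sigma'$ in this range is at most $\sum_{t\ge1}(n^{-1+o(1)})^t=o(1)$. These pairs contribute $o(\mathbb EX)$.

The pairs with $\sigma=\sigma'$ contribute $\mathbb EX$. Since $\mathbb EX\to\infty$, we conclude that $\mathbb EX^2=(1+o(1))(\mathbb EX)^2$. Chebyshev's inequality and (6) finish the proof. ∎

### 4.3. Comparison with target-free cliques

The following first moment calculation is of the kind carried out in [5, 6, 15]. We include the form we need. Define

$$\mathcal N=\{n:\ |np^k-k|\le k^{9/10}\text{ for some integer }k\ge1\}.$$

This is a union of intervals whose centers $kp^{-k}$ grow at least geometrically and whose relative lengths tend to zero. It therefore has density zero.

**Lemma 4.4.** *Let $r\ge p^2$ and $\Delta=\frac12\log(r/p^2)$. Then $\mathbb ET=O(n\ell e^{\Delta\ell^2})$. If $r=p^2$ and $n\notin\mathcal N$ is large, then $\mathbb ET\le n\exp(-c\ell^{4/5})$.*

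*Proof.* The expected number of target-free cliques of size $k$ is

$$t_k=\binom nkr^{\binom k2}(1-p^k)^{n-k}=e^{\Delta k(k-1)}\,\frac nk\,\Pr\big(\operatorname{Bin}(n-1,p^k)=k-1\big).$$

For $k<\ell$, this is at most $ne^{\Delta\ell^2}$. For $k\ge\ell$, use $t_k\le n^kr^{\binom k2}/k!$. Consecutive terms of this bound have ratio $nr^k/(k+1)\le1/2$, because $r\le p$ and $np^\ell\le1$. Hence

$$\sum_{k\ge\ell}t_k\le2e^{\Delta\ell^2}p^{-\ell}/\ell!=o(e^{\Delta\ell^2}).$$

This proves the first claim.

Now let $r=p^2$ and $n\notin\mathcal N$. For $k\le\ell/2$, we have $t_k\le n^k\exp(-(n-k)\sqrt{p/n})$, and these terms sum to $o(1)$. For $\ell/2<k<\ell$, the value $k-1$ differs from the binomial mean by some $t\ge k^{9/10}-1$. Chernoff's inequality bounds its probability by $\exp(-t^2/(2k+2t))\le\exp(-ck^{4/5})$. Summing over $k$ gives the second claim. ∎

**Proof of Theorem 1.2.** The first assertion follows from Proposition 4.3 and Lemma 4.1. For $n\notin\mathcal N$, Lemma 4.4 and Markov's inequality give $T\le n\exp(-c\ell^{4/5}/2)$ w.h.p. Since $\ell^{2/3}\log\ell=o(\ell^{4/5})$, it follows that $T/S\to0$ in probability. ∎

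## 5. Upper bounds and proof of Theorem 1.3(a,b)

We show first that large sets are unstable, and then that few small sets survive.

### 5.1. Large sets are not stable motifs

In [3], sparse motifs are ruled out by comparing the largest eigenvalue with the trace. We use that idea here, together with a similar comparison for the square of the matrix.

**Proposition 5.1.** *Suppose that $p<\delta/(\varepsilon+\delta)$ or that $r>p^2$. Then w.h.p. every stable motif has at most $C\log n$ nodes.*

*Proof.* Fix a small $\eta\in(0,q/2)$. We claim that, for a suitable $C$, w.h.p. every $\sigma$ of size $k>C\log n$ satisfies

$$\|B_\sigma-qJ\|\le\eta k,\qquad \operatorname{Tr}B_\sigma^2\ge(q^2+r-p^2-\eta)k^2,\tag{8}$$

where $\|\cdot\|$ is the operator norm.

Let $E=B_\sigma-q(J-I)$. For real unit vectors $u,v$, the quantity $u^TEv$ is a sum of independent centered terms, one for each pair $i<j$. Their ranges have lengths at most $|u_iv_j|+|u_jv_i|$, and the squares of these lengths sum to at most $2$. Hoeffding's inequality gives $\Pr(u^TEv\ge t)\le e^{-t^2}$.

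The unit sphere has a $1/4$-net of size at most $9^k$, and $\|E\|$ is at most twice the maximum of $u^TEv$ over pairs from the net. Therefore

$$\Pr(\|E\|\ge\eta k/2)\le81^ke^{-\eta^2k^2/16}.$$

Also, $\operatorname{Tr}B_\sigma^2$ is twice a $\operatorname{Bin}\big(\binom k2,\,q^2+r-p^2\big)$ variable. So for large $k$, (8) fails for a given $\sigma$ with probability at most $e^{-ck^2}$. A union bound over at most $n^k$ sets of each size proves the claim.

Now let $\sigma$ be a stable motif satisfying (8), and put $M=B_\sigma+\beta J$. This matrix is within $\eta k$ in norm of the symmetric matrix $(\beta+q)J$. By the Bauer–Fike theorem and continuity of eigenvalues, $M$ has one real eigenvalue $\Lambda$ with $|\Lambda-(\beta+q)k|\le\eta k$, while its other eigenvalues $\mu_i$ satisfy $|\mu_i|\le\eta k$. Stability and $\operatorname{Tr}M=\beta k$ give

$$-ak<\sum_i\operatorname{Re}\mu_i=\beta k-\Lambda\le-(q-\eta)k .\tag{9}$$

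The condition $p<\delta/(\varepsilon+\delta)$ says that $q>a$. In that case (9) is impossible once $\eta<q-a$.

Suppose instead that $r>p^2$. The sum in (9) is negative and each of its terms exceeds $-a$, so $\sum_i|\operatorname{Re}\mu_i|\le2ak\le k$. Hence

$$\operatorname{Tr}M^2\le\Lambda^2+\sum_i(\operatorname{Re}\mu_i)^2\le\big((\beta+q+\eta)^2+\eta\big)k^2 .$$

On the other hand, (8) gives

$$\operatorname{Tr}M^2=\beta^2k^2+2\beta\,\mathbf 1^TB_\sigma\mathbf 1+\operatorname{Tr}B_\sigma^2\ge\big((\beta+q)^2+r-p^2-(2\beta+1)\eta\big)k^2 .$$

These bounds are incompatible for small $\eta$. ∎

### 5.2. Few small sets survive

For a nonnegative vector $z\in\mathbb R^k$, put $\pi(z)=\Pr(z(\xi)<1)$. For a fixed $k$-set $\sigma$, let $\mathcal E_z$ be the event that every row $U$ of $B_\sigma$ has $z(U)<1$.

A stable motif with weights $y$ satisfies $\mathcal E_y$, since its $i$th row has weight $1-ay_i$. Given $B_\sigma$, it survives with probability $(1-\pi(y))^{n-k}$. We first replace $y$ by a point of the finite grid

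$$\mathcal Z_k=\{0,k^{-2},2k^{-2},\dots,1\}^k.$$

**Lemma 5.2.** *For each positive $y\in\mathbb R^k$, there is $z\in\mathcal Z_k$ with $z\le y$ and $\pi(z)\le(1+k\rho)\pi(y)$.*

*Proof.* Let $z_j=\min\{1,\lfloor k^2y_j\rfloor/k^2\}$. Suppose $z(U)<1\le y(U)$. No $j\in U$ has $z_j=1$, so $y(U)<1+1/k$. The heaviest element of $U$ has $y$-weight at least $1/k$. Deleting it gives a set $U'$ with $y(U')<1$. The map $U\mapsto U'$ is at most $k$-to-one, and $\Pr(\xi=U)=\rho\Pr(\xi=U')$. ∎

The next lemma is where reciprocity enters.

**Lemma 5.3.** *Fix $C$, and let $k\le C\log n$ and $z\in\mathcal Z_k$.*

*(i) If $r=p^2$, then $\Pr(\mathcal E_z)\le(\pi(z)/p)^k$.*

*(ii) If $r<p^2$ and $\pi(z)\le n^{-1/2}$, then $\Pr(\mathcal E_z)\le\pi(z)^ke^{-c(\log n)^2}$ for large $n$, uniformly in $k$ and $z$.*

*Proof.* In case (i), the rows are independent. Row $i$ is distributed as $\xi$ conditioned on $\xi_i=0$, an event of probability $p$. The bound follows.

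For (ii), we use exponential tilting. Given $\lambda\ge0$, set

$$t_j=e^{-\lambda z_j},\qquad Z=\prod_j(p+qt_j),\qquad V=\lambda\big(1-z(\xi)\big).$$

Let $Q$ be the product measure with $Q(\xi_j=1)=qt_j/(p+qt_j)\le\rho t_j$. The original law of $\xi$ has density $Ze^{\lambda-V}$ with respect to $Q$. Moreover,

$$\operatorname{Var}_QV\le\rho\sum_j(\lambda z_j)^2e^{-\lambda z_j}\le\rho k .$$

The mean $\mathbb E_QV$ is continuous in $\lambda$, vanishes at $\lambda=0$, and tends to infinity with $\lambda$. Choose $\lambda$ so that it equals $2\sqrt{\rho k}$. Chebyshev's inequality gives $Q(0<V<4\sqrt{\rho k})\ge3/4$, and so

$$Ze^\lambda\le\tfrac43\,e^{4\sqrt{\rho k}}\,\pi(z).\tag{10}$$

Put $A=\sum_j(1-t_j)$. By the weighted AM–GM inequality, $p+qt_j\ge p^{1-t_j}$, so $Z\ge p^A\ge p^k$. Together with (10) and $\pi(z)\le n^{-1/2}$, this gives $A\ge(\log n)/(3L)$ for large $n$.

For $i<j$, the covariance formula of Section 2.2 gives

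$$\begin{aligned}\mathbb E\big[t_j^{B_{ij}}t_i^{B_{ji}}\big]&=(p+qt_i)(p+qt_j)-(p^2-r)(1-t_i)(1-t_j)\\&\le(p+qt_i)(p+qt_j)\,e^{-(p^2-r)(1-t_i)(1-t_j)} .\end{aligned}$$

On $\mathcal E_z$ we have $\sum_{i,j}B_{ij}z_j<k$. Also, $\sum_{i<j}(1-t_i)(1-t_j)\ge(A^2-A)/2$. Markov's inequality and independence of pairs now yield

$$\Pr(\mathcal E_z)\le e^{\lambda k}Z^{k-1}e^{-(p^2-r)(A^2-A)/2}\le\pi(z)^k\exp\Big(O(k^{3/2})-\tfrac12(p^2-r)(A^2-A)\Big).$$

The last step uses (10) and $Z\ge p^k$. The lower bound on $A$ proves (ii). ∎

**Proof of Theorem 1.3(a,b).** By Proposition 5.1, it suffices to count stable supports of size $k\le C\log n$. Let $S_k$ be the number of size $k$, and put $K_k=1+k\rho$.

If a stable motif has weights $y$, and $z$ is given by Lemma 5.2, then $\mathcal E_z$ holds and $\pi(y)\ge\pi(z)/K_k$. Hence

$$\mathbb ES_k\le\sum_{z\in\mathcal Z_k}\binom nk\Pr(\mathcal E_z)\Big(1-\frac{\pi(z)}{K_k}\Big)^{n-k}.\tag{11}$$

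Since a binomial probability is at most $1$,

$$\binom nk\pi(z)^k\Big(1-\frac{\pi(z)}{K_k}\Big)^{n-k}\le K_k^{\,k}.\tag{12}$$

If $r=p^2$, then Lemma 5.3(i) gives

$$\mathbb ES_k\le(k^2+1)^k(K_k/p)^k\le n^{O(\log\log n)}.$$

Summing over $k$ and applying Markov's inequality proves the upper bound in (b). The lower bound is Theorem 1.2.

If $r<p^2$, the terms of (11) with $\pi(z)>n^{-1/2}$ total at most

$$(k^2+1)^kn^k\exp\Big(-\frac{n-k}{K_k\sqrt n}\Big)\le e^{-n^{1/3}}$$

for large $n$. By Lemma 5.3(ii) and (12), the other terms total at most

$$(k^2+1)^kK_k^{\,k}e^{-c(\log n)^2}\le e^{-c(\log n)^2/2}.$$

Thus $\sum_{k\le C\log n}\mathbb ES_k\to0$, which proves (a). ∎

## 6. Excess reciprocity and proof of Theorem 1.3(c)

When $p^2<r<p$, we can afford to use motifs in which a small positive fraction of the edges is missing. There are so many ways to place the missing edges that these motifs outnumber the cliques.

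**Proof of Theorem 1.3(c).** Proposition 5.1 gives $S\le n^{C\log n}$ w.h.p. Put $\Delta=\frac12\log(r/p^2)>0$, so that $r^{-1/2}=e^{L-\Delta}$. By Lemma 4.4 and Markov's inequality, w.h.p.

$$T\le\exp\big((\Delta/L^2+o(1))(\log n)^2\big).\tag{13}$$

It remains to prove a lower bound for $S$ of the same form, with a constant strictly larger than $\Delta/L^2$.

Fix a seed of degree $D$ and size $h$. Let $s>0$ be a small constant, to be chosen below, and put $\chi=s\log(1/s)$. For large $k$, set

$$N=\lfloor sk/D\rfloor,\qquad d=ND,\qquad k_0=Nh .$$

Let $\mathcal H$ be the family of $k\times k$ nonedge matrices such that

- the first $k_0$ rows are those of the seed $R_N$ from Lemma 3.4, padded with zeros;
- each later row $i$ has exactly $d$ ones, all in columns before $i$.

Such a matrix has row sums $d$, and its nonzero eigenvalues are those of $R_N$. It is therefore a seed, and defines a stable motif with all weights equal to $1/(d+a)$. An outside neuron receives negative input whenever its row has more than $d$ ones. Let $\pi=\Pr(\operatorname{Bin}(k,q)\le d)$ be the probability that this fails.

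Using $\binom id\ge(i/d)^d$ and $k!\ge(k/e)^k$, we have

$$\log|\mathcal H|=\sum_{i=k_0}^{k-1}\log\binom id\ge d\big((k-k_0)\log(k/d)-k\big)\ge k^2\big(\chi-O(s)\big)$$

for large $k$. Also,

$$\pi\le p^k\max\{1,\rho\}^{sk}(e/s)^{sk}.$$

Combining these estimates with (1), we find a constant $C_0>0$, independent of $s$, such that for all large $k$,

$$\alpha=\Pr(B_\sigma\in\mathcal H)\ge e^{-k^2(L-\Delta-\chi+C_0s)},\qquad \pi\le e^{-k(L-\chi-C_0s)},\qquad\gamma^{-d}\le e^{C_0sk}.\tag{14}$$

As $s\to0$, we have $\chi\to0$ and $\chi/s\to\infty$. So we can fix $s$ such that

$$\chi+3C_0s<\min\{\Delta,L\}\qquad\text{and}\qquad\frac{\Delta-3C_0s}{(L-\chi)^2}>\frac\Delta{L^2}.\tag{15}$$

Now take

$$k=\left\lceil\frac{\log n}{L-\chi-2C_0s}\right\rceil,$$

and let $Y$ count the $k$-sets $\sigma$ with $B_\sigma\in\mathcal H$. Since $\log n=k(L-\chi-2C_0s)+O(1)$, (14) gives

$$\mathbb EY=\binom nk\alpha\ge\exp\big(k^2(\Delta-3C_0s-o(1))\big),\qquad n\pi=O(e^{-C_0sk})=o(1).$$

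For every $j\le k$, the ratio appearing in Lemma 2.3 satisfies

$$\frac{k^2\gamma^{-d}r^{-j/2}}n=O\big(k^2e^{-k(\Delta-\chi-3C_0s)}\big)=o(1).$$

Summing over $j$ gives $\mathbb EY^2=(1+o(1))(\mathbb EY)^2$. Hence $Y/\mathbb EY\to1$ in probability.

Among the sets counted by $Y$, the expected number having an outside neuron with nonnegative input is at most $n\pi\,\mathbb EY=o(\mathbb EY)$. It follows that $S\ge\frac12\mathbb EY$ w.h.p. Since $k\ge(\log n)/(L-\chi)$, we obtain w.h.p.

$$S\ge\exp\left(\Big(\frac{\Delta-3C_0s}{(L-\chi)^2}-o(1)\Big)(\log n)^2\right).$$

Together with (13) and (15), this gives $S\ge n^{c\log n}$ and $T\le n^{-c\log n}S$. ∎
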